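\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\poly}{\operatorname{poly}}

\title{The Price of Regularization under any Ground Metric\\ and links to Noise and GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Optimization (DRO) is usually made tractable by replacing the worst-case risk with a penalty. For Wasserstein uncertainty sets and binary labels this costs nothing if every function is an admissible model. We determine what it costs when models must be evaluated efficiently, measuring the cost by the factor lost in the robustness radius. Our first result holds for \emph{any} ground metric: every procedure that turns robust models into regular ones using $q$ model evaluations can be replaced by adding noise to the input, at a further loss of only $O(\log q)$. Our second result shows that for \emph{any} norm on $\R^d$ the noise can be taken to be Gaussian, so that the price is, up to logarithms, the value $\sigma$ of an explicit optimization over covariances. Both results are unconditional. We then allow the model to be retrained from scratch. For every efficiently computable norm the price remains $\sigma$, up to $d^{o(1)}$, unless $\NP\subseteq\Ppoly$, in which case it disappears. On the hard tasks Lipschitz regularization selects a non-robust model for every penalty weight, although exact DRO over the same models succeeds. Finally, we show that the same quantity governs penalized discriminators in $f$-GANs.
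\end{abstract}

\section{Introduction}
Distributionally Robust Optimization (DRO) judges a model by its worst risk over a ball of distributions around the data. \citet{husain} showed that when the ball is defined by an Integral Probability Metric (IPM) with function class $\F$, the worst risk is the ordinary risk plus a penalty $\Lambda_{\F,\epsilon}$, and that this penalty is at most a familiar regularizer $\epsilon\Theta_\F$. For the Wasserstein distance, $\Theta_\F$ is the Lipschitz constant. Regular models are therefore robust. The case for regularization also needs the converse, namely that a regular model exists whenever a robust one does.

For binary classification under Wasserstein shifts, the converse is true if all functions are allowed (Lemma \ref{lem:free}). However, the regular model supplied by duality is an envelope of the robust one, and evaluating it at a single input requires a search through a whole neighbourhood. This leaves the relevant question open. Suppose a model that we can evaluate is robust at radius $r$. Up to what radius $\epsilon$ can a penalty guarantee the same risk, for a model that we can still evaluate? We call $r/\epsilon$ the \emph{price of regularization}.

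The price depends on the ground metric, which encodes what the adversary may do: change pixels, edit text, add a low-rank matrix, and so on. In this work we treat all ground metrics at once. One way to regularize a model is always available, which is to average it over random perturbations of the input. We prove that no query-efficient method is much better, whatever the metric. When the metric comes from a norm on $\R^d$ with unit ball $\B$, we also identify the best noise. Up to logarithmic factors, the price is
\begin{align}\label{eq:sigma}
\boxed{\ \sigma=\min\big\{\E\|AG\| \;:\; A\in\R^{d\times d},\ \B\subseteq A\B_2\big\}\ }
\end{align}
where $G$ is a standard Gaussian vector and $\B_2$ is the Euclidean unit ball. Under a necessary complexity assumption, the same quantity limits all efficient models, however they are obtained.

We then turn to Generative Adversarial Networks (GANs). \citet{husain} bounds the robust $f$-GAN objective through the penalties of the discriminators, which suggests a trade-off between discrimination and robustness. We show that, for efficient discriminators, a factor $\sigma$ of this trade-off can be caused by the penalty alone.

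The contributions are four Theorems, three on DRO (Section 3) and one on GANs (Section 4):\\
\noindent$\triangleright$ (Theorem \ref{thm:metric}) Noise is universal. On any Polish metric space, a regularization procedure with $q$ adaptive queries and unlimited computation can be replaced by a Markov kernel, losing a factor $O(\log q)$.\\
\noindent$\triangleright$ (Theorem \ref{thm:norm}) Gaussian noise is universal for norms. For every norm the black-box price is $\sigma$, up to a factor $O(\log^{5/2}d\cdot\log q)$.\\
\noindent$\triangleright$ (Theorem \ref{thm:white}) Retraining does not help. For every efficient norm the price among efficient models is $\sigma d^{\pm o(1)}$ (infinitely often) if $\NP\not\subseteq\Ppoly$, and there is no price otherwise.\\
\noindent$\triangleright$ (Theorem \ref{thm:gan}) The same factor separates robust discriminators from Lipschitz discriminators, and it is attained by instance noise.

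\section{Preliminaries}
\subsection{Notation}
Let $(\X,c)$ be a Polish metric space with closed balls $B(x,\rho)$, and let $\Omega=\X\times\{\pm1\}$. Let $\F$ consist of the bounded functions on $\Omega$ that are $1$-Lipschitz in $x$ for each label. By Kantorovich duality, the IPM $d_\F(Q,P)$ is the least expected cost $\E\,c(x,x')$ of a label-preserving coupling of $P$ and $Q$. A \emph{model} is a measurable $h:\X\to[-1,1]$. Its loss is $\ell_h(x,y)=(1-yh(x))/2$, and we set
\[
R_\epsilon(h;P)=\sup_{d_\F(Q,P)\le\epsilon}\int\ell_h\,dQ,\qquad
\Theta(h)=\Theta_\F(\ell_h)=\tfrac12\Lip(h).
\]
Thus $R_0$ is the ordinary risk, and $R_\epsilon-R_0$ is the exact penalty of \citet{husain}. We write
\[
\bar\Lambda_\epsilon(h)=\sup_P\big(R_\epsilon(h;P)-R_0(h;P)\big)\le\epsilon\Theta(h).
\]
This is the smallest data-independent penalty that bounds the robust risk. Lower bounds stated for $\bar\Lambda_\epsilon$ therefore apply to every such penalty, including that of any IPM whose balls contain the Wasserstein balls.

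On $\R^d$, $d\ge2$, we write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. The letter $C$ denotes absolute constants, and $\TV\in[0,1]$ is the total variation distance. A family of functions $h:\R^d\to\R$, indexed by $d$, is \emph{efficient} if Boolean circuits of size $\poly(d,b,k)$ compute $h$ within $1/k$ on all inputs with $b$-bit rational coordinates. This includes ReLU networks of polynomial size and bit length. A family of norms is \emph{efficient} if $2^{-\poly(d)}|x|\le\|x\|\le2^{\poly(d)}|x|$ and circuits of size $\poly(d,b)$ compute $\|x\|$ within $2^{-b}$ on such inputs.

\subsection{Background and Related Work}
Links between Wasserstein DRO and Lipschitz regularization were developed by \citet{shaf} and \citet{cranko}, among others, and extended to all IPMs by \citet{husain}. These works compare the two objectives at a fixed model. Expressivity results for Lipschitz networks \citep{anil,bethune} allow the model to change but give no polynomial bound on its size. See \citet{brau} for a recent survey.

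Averaging over noise is known as randomized smoothing \citep{cohen}, or as instance noise in GANs \citep{arjovsky}. That it produces Lipschitz functions is standard \citep{salman}, and our upper bounds for norms are this observation with an optimized covariance. \citet{yang} and \citet{blum} prove limits on smoothing itself, which do not constrain other procedures. Query lower bounds are known for Euclidean smoothing in optimization \citep{kornowski} and for local Lipschitz filters on grids \citep{jha}. The idea that two inputs must have overlapping query sets comes from the filter literature. The passage from random walks to low-cut partitions follows \citet{abs}.

Noise kernels are closely related to random partitions, which were studied for $\ell_p$ by \citet{charikar} and for general norms by \citet{naor}, who proved a volumetric lower bound. The program \eqref{eq:sigma} was used by \citet{dntt} to approximate vector balancing constants within $O(\log^{5/2}d)$. The first three steps of our Lemma \ref{lem:cube} follow their route through duality, $K$-convexity and restricted invertibility. The last step extracts a decodable cube, which our lower bounds need in place of a volume estimate.

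On the computational side, \citet{bubeck} and \citet{degwekar} construct tasks whose robust classifiers are hard to learn or to evaluate. We borrow the non-robust label coordinate of \citet{bubeck}, but in our tasks an efficient robust classifier is available to the learner. \citet{goldwasser} show that robustness of a \emph{given} classifier can be impossible to certify. \citet{garg} construct classifiers that are robust only against efficient attackers, and we use their device of attaching verifiable tokens to an error-corrected key. These results do not rule out a different, regular classifier for a task that is efficiently and robustly solvable.

\section{The Price of Regularization}
We begin with the fact that there is no price without a computational constraint. It is a consequence of transport duality \citep{blanchet}.
\begin{lemma}\label{lem:free}
For every model $h$, finitely supported $P$ and $r>0$, there is a model $h'$ with $R_0(h';P)+r\Theta(h')\le R_r(h;P)$.
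\end{lemma}
We now restrict how $h'$ may access $h$.
\begin{definition}[Regularizer]
A \emph{$q$-query wrapper} $T$ is a measurable randomized procedure which, given $x\in\X$, evaluates a model $h$ at no more than $q$ adaptively chosen points and returns a number in $[-1,1]$. Its expected output is $Th(x)$. It is an \emph{$(\epsilon,r,\alpha)$-regularizer} if, for all $h$ and $P$,
\[
\bar\Lambda_\epsilon(Th)\le\alpha\qquad\text{and}\qquad R_0(Th;P)\le R_r(h;P)+\alpha .
\]
\end{definition}
The two conditions say that the penalized risk of $Th$ at radius $\epsilon$ matches the robust risk of $h$ at radius $r$, up to $2\alpha$. The simplest wrappers are \emph{smoothings}, $Kh(x)=\E_{z\sim K(x)}h(z)$ for a Markov kernel $K$, which make one query. A general wrapper may also run attacks on $h$, search for its decision boundary or fit local approximations. The first main theorem says that all of this gains little.
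\begin{theorem}\label{thm:metric}
Let $(\X,c)$ be any Polish metric space and let $0<\epsilon\le r$. Suppose some $q$-query wrapper is an $(\epsilon,r,1/10)$-regularizer. Then for every $\alpha\in(0,1)$ there is a kernel $K$, with $K(x)$ supported on $B(x,25r)$, whose smoothing is an
\[
\Big(\frac{\alpha^3\epsilon}{C\log(2q)},\ 25r,\ \alpha\Big)\text{-regularizer}.
\]
\end{theorem}
\begin{proof}(Sketch, full proof in the Appendix) Inputs at distance $\epsilon$ must sometimes query the same nearby point, or else some model looks robustly positive from one and robustly negative from the other. This overlap is only a $1/q$ fraction of the queries. We split the distance $\epsilon$ into $m$ steps of a random walk, which turns $1/q$ into an eigenvalue of about $q^{-1/m}$. Cheeger's argument and the minimax theorem then give a random partition, and $K$ moves each input to a representative of its part.
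\end{proof}
The bound involves no dimension, cardinality or symmetry of $\X$. It reduces a question about algorithms to the geometric problem of finding the best kernel. For norms we solve this problem by locating, in every normed space, a discrete cube whose edges are short but whose vertices can be approximately decoded from far away.
\begin{lemma}\label{lem:cube}
For every $\eta\in(0,1)$ there are $\kappa_\eta,d_\eta>0$ with the following property. For every norm on $\R^d$ with $d\ge d_\eta$, and with $\rho=\kappa_\eta\sigma/\log^{5/2}d$, there are $v_1,\dots,v_N\in\B$ with $\rho\le N<d$ such that for all $a\in\R^N$
\[
\Big\|\sum_{i}a_iv_i\Big\|\le\rho\quad\Longrightarrow\quad\#\{i:|a_i|\ge1/2\}\le\eta N .
\]
\end{lemma}
\begin{theorem}\label{thm:norm}
Let $\|\cdot\|$ be any norm on $\R^d$, and let $A$ attain \eqref{eq:sigma}.
\begin{enumerate}
\item[(a)] The smoothing $Kh(x)=\E h(x+\frac r\sigma AG)$ satisfies $R_0(Kh;P)\le R_r(h;P)$ and $\Theta(Kh)\le\sigma/(2r)$. In particular it is an $(\alpha r/\sigma,r,\alpha)$-regularizer.
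\item[(b)] Every $q$-query $(\epsilon,r,1/10)$-regularizer with $\epsilon\le r$ satisfies
\[
\frac r\epsilon\ge\frac{\sigma}{C\log^{5/2}(d)\log(2q)} .
\]
\end{enumerate}
\end{theorem}
Taking $q=1$ shows that no noise distribution, even one that depends on the input, beats the best Gaussian by more than a polylogarithmic factor. We always have $\sqrt d/C\le\sigma\le d$. Table \ref{tab} gives examples.

\begin{table}[h]
\centering
\caption{The price of regularization, up to a factor $O(\sqrt{\log d})$.}\label{tab}
\begin{tabular}{ll}
\toprule
Ground norm & $\sigma$\\
\midrule
Nuclear norm on $k\times k$ matrices, $d=k^2$ & $d^{3/4}$\\
Spectral norm on $k\times k$ matrices, $d=k^2$ & $d^{1/2}$\\
Sum of the Euclidean norms of $m$ equal blocks & $\sqrt{md}$\\
$\ell_p$, $1\le p\le\infty$ & $d^{\max(1/p,1/2)}$\\
\bottomrule
\end{tabular}
\end{table}

A wrapper sees neither the weights of $h$ nor the data, so one might hope to do better by training a new model. The next theorem allows any efficient model, chosen with full knowledge of $P$. Radii are assumed to lie between $2^{-\poly(d)}$ and $2^{\poly(d)}$.
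\begin{theorem}\label{thm:white}
Fix any efficient family of norms.
\begin{enumerate}
\item[(a)] For every efficient model $h$ and radius $r$, there is an efficient model $h'$ such that $R_0(h';P)\le R_r(h;P)$ for all $P$, and $\Theta(h')\le\sigma/r$.
\item[(b)] Suppose $\NP\not\subseteq\Ppoly$. For infinitely many $d$ there are $\Delta=d^{o(1)}$, $D=o(\Delta)$, finitely supported $P,Q$ with $d_\F(Q,P)\le2\Delta$, and efficient models $h^*,h^0$ with
\[
R_r(h^*;P)\le \frac{Cr\log^{5/2}d}{\sigma}\ \ \text{for all }r\ge0,\qquad R_0(h^0;P)=0,\qquad\Theta(h^0)\le\frac1\Delta,
\]
such that every efficient model $h$ satisfies
\begin{align}
R_0(h;P)+\bar\Lambda_{2\Delta}(h)&\ge\tfrac12-d^{-\omega(1)},\label{eq:vac}\\
R_0(h;P)+R_0(h;Q)&\ge1-D\,\Theta(h)-d^{-\omega(1)}.\label{eq:flip}
\end{align}
If one-way functions secure against polynomial-size circuits exist, this holds for all large $d$, and polynomial-size circuits sample $P$ up to error $d^{-\omega(1)}$.
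\item[(c)] Suppose $\NP\subseteq\Ppoly$. For every efficient model $h$, radius $r$ and finitely supported $P$, there is an efficient model $h'$ with $R_0(h';P)+r\Theta(h')\le R_r(h;P)+1/d$.
\end{enumerate}
\end{theorem}
\begin{proof}(Sketch, full proof in the Appendix) For (b), we place a task on the cube of Lemma \ref{lem:cube}. An input carries many verifiable tokens, and its label is encoded in the positions of a few missing ones. These tokens do not exist, so no perturbation can supply them. If they did exist, the two classes would be only $d^{o(1)}$ apart, and efficient models cannot tell the difference.
\end{proof}
In (b), the model $h^*$ is robust almost up to radius $\sigma$, while by \eqref{eq:vac} no penalty guarantees better than chance at radius $d^{o(1)}$. Part (a) shows that this gap is the largest possible, and part (c) shows that the assumption is necessary. Inequality \eqref{eq:flip} shows that the model selected by the penalty also fails under an actual shift.
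\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:white}(b), let $\lambda=\lambda(d)>0$ be arbitrary. Let $h$ be an efficient model whose objective $R_0(h;P)+\lambda\Theta(h)$ is at most a constant multiple of that of $h^0$. Then $R_0(h;P)+R_0(h;Q)\ge1-o(1)$. Hence $R_{2\Delta}(h;P)\ge\frac12-o(1)$, whereas $R_{2\Delta}(h^*;P)=o(1)$.
\end{corollary}
Consider any class of models with a common polynomial size bound that contains $h^0$ and $h^*$. Exact DRO over this class succeeds, and Lipschitz regularization fails for every weight.

\section{The Price of Regularization for $f$-GANs}
We now apply these results to generative modelling. Let $P$ be a data distribution and $\mu$ a generated distribution on $\R^d$. For convex $f$ with $f(1)=0$, the $f$-GAN objective \citep{nowozin} is the supremum over discriminators $h$ of
\[
V_f(h)=\int h\,dP-\int f^\star(h)\,d\mu .
\]
\citet{husain} shows that moving $P$ by Wasserstein distance $\epsilon$ raises this objective by at most $\epsilon$ times the largest Lipschitz constant of a discriminator. One therefore wants discriminators with a large value and a small Lipschitz constant. We compare this with asking directly for a robust discriminator.
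\begin{definition}
A model $h$ \emph{separates $P$ from $\mu$ at radius $r$} if $\int h\,dP'-\int h\,d\mu'\ge1$ whenever $P'$ and $\mu'$ are within Wasserstein distance $r$ of $P$ and $\mu$ respectively.
\end{definition}
\begin{theorem}\label{thm:gan}
Fix any efficient family of norms.
\begin{enumerate}
\item[(a)] If an efficient model separates $P$ from $\mu$ at radius $r$, then an efficient model $h'$ has $\int h'dP-\int h'd\mu\ge1$ and $\Lip(h')\le2\sigma/r$.
\item[(b)] If $\NP\not\subseteq\Ppoly$, then for infinitely many $d$ there are $P$ and $\mu$ that an efficient model separates at radius $r=\sigma/(C\log^{5/2}d)$, while every efficient $h:\R^d\to\R$ satisfies, for every $f$,
\[
V_f(h)\le d^{o(1)}\Lip(h)+d^{-\omega(1)} .
\]
\end{enumerate}
\end{theorem}
In (b) the generator is far from the data, and an efficient discriminator detects this robustly. Nevertheless, for efficient discriminators the penalty $\epsilon\Lip(h)$ covers the whole objective, up to a negligible term, already at $\epsilon=d^{o(1)}$. A constant objective requires $\Lip(h)\ge(\sigma/r)\,d^{-o(1)}$, which is what Gaussian instance noise achieves in (a). In the worst case, no architecture or normalization scheme improves substantially on it.

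\section{Conclusion}
We have measured what is lost when Wasserstein DRO is replaced by regularization. For every metric, the loss of black-box methods is essentially that of the best noise. For every norm, the best noise is essentially Gaussian, and for efficient norms the loss persists under retraining unless $\NP\subseteq\Ppoly$. These are worst-case statements, and natural data may be easier. They do not cover heuristic penalties, such as gradient penalties evaluated only at the data, which do not bound the robust risk. We leave open the optimal logarithmic factors and an analogue of Theorem \ref{thm:white} for metrics that do not come from a norm.

\appendix
\section{Proofs of Main Results}
We first record two facts that follow by applying an optimal coupling.
\begin{align}
h=y\text{ on }B(x,\rho)\text{ for $P$-a.e. }(x,y)\quad&\Longrightarrow\quad R_r(h;P)\le r/\rho,\label{eq:markov}\\
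|h(x)-h(x')|\le2\beta+2L\,c(x,x')\text{ for all }x,x'\quad&\Longrightarrow\quad\bar\Lambda_\epsilon(h)\le\beta+L\epsilon.\label{eq:coarse}
\end{align}
Write $W(S)=\E\sup_{x\in S}\langle x,G\rangle$ for the Gaussian width. We use the following published results.
\begin{enumerate}
\item[(F1)] ($K$-convexity, \citealp[Chapter 2]{pisier}) If $Y$ is a $d$-dimensional normed space and $J:\R^d\to Y$ is measurable with $\|J\|_Y\le1$, then $\E\|\sum_iG_i\,\E[G_iJ(G)]\|_Y\le C\log d$.
\item[(F2)] (Restricted invertibility, \citealp[Theorem 2]{ss}) If $z_1,\dots,z_K\in\R^m$ and $\sum_iz_iz_i^\top=I$, then some $\lfloor m/4\rfloor$ of these vectors satisfy $|\sum a_iz_i|^2\ge\frac m{4K}|a|^2$ for all $a$.
\item[(F3)] \citep[Chapter 7]{vershynin} For linear $L$ we have $W(LS)\le\|L\|_{\mathrm{op}}W(S)$. Also, $S$ can be covered by $\exp(CW(S)^2/t^2)$ Euclidean balls of radius $t$.
\item[(F4)] \citep{justesen} There are constants $C_0,\eta_0>0$ and, for every $l$, a code $\{0,1\}^l\to\{0,1\}^{C_0l}$ with polynomial-time encoding and polynomial-time correction of $\eta_0l$ errors.
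\item[(F5)] \citep[Section 4.3]{gls} An $L$-Lipschitz convex function on $\R^N$, given by an approximate evaluation oracle, can be minimized over $[0,1]^N$ within additive error $1$ in time polynomial in $N$, $\log L$ and the encoding length.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:free}}
The map $t\mapsto R_t(h;P)$ is concave and nondecreasing with values in $[0,1]$, so it has a supergradient $\lambda\in[0,1/r]$ at $r$. Moving each atom $(x,y)$ to an arbitrary $(x',y)$ gives $\E\ell_h(x',y)\le R_r(h;P)+\lambda(\E c(x,x')-r)$. Taking the supremum over these moves,
\begin{align}\label{eq:dual}
\E_P\,g_y(x)+\lambda r\le R_r(h;P),\qquad g_y(x):=\sup_{x'}\big(\ell_h(x',y)-\lambda c(x,x')\big).
\end{align}
The function $g_+$ is $\lambda$-Lipschitz with values in $[0,1]$. Put $h'=1-2g_+$. Then $\Theta(h')\le\lambda$, $\ell_{h'}(\cdot,+)=g_+$, and $\ell_{h'}(\cdot,-)=1-g_+\le\ell_h(\cdot,-)\le g_-$.\qed

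\subsection{Proof of Theorem \ref{thm:metric}}
Let $T$ be the given wrapper. We need two lemmas.
\begin{lemma}\label{lem:overlap}
There are measures $\nu_x$, supported on $B(x,11r)$ and of mass at most $2q$, such that $(\nu_x\wedge\nu_{x'})(\X)\ge1/2$ whenever $c(x,x')\le\epsilon$.
\end{lemma}
\begin{proof}
Let $h^+\equiv1$, and let $h_x^-$ equal $-1$ on $B(x,10r)$ and $1$ elsewhere. Apply the definition of a regularizer to point masses and use \eqref{eq:markov}. For $c(x,x')\le\epsilon$ and every model $h$, this gives
\[
Th^+(x)\ge0.8,\qquad Th^-_{x'}(x')\le-0.6,\qquad Th(x)-Th(x')\le0.2 .
\]
Let $\mu_x^+(E)$ and $\mu_x^-(E)$ be the expected numbers of queries in $E$ when $T$ runs at $x$ on $h^+$ and on $h_x^-$ respectively. Fix $x,x'$ as above and put $U=B(x',10r)$. For measurable $E\subseteq U$, let $h$ equal $-1$ on $E$ and $1$ elsewhere.

With the same coins, the runs at $x$ on $h^+$ and on $h$ coincide unless the first one queries $E$. Hence $Th(x)\ge0.8-2\mu_x^+(E)$. In the same way, $Th(x')\le-0.6+2\mu_{x'}^-(U\setminus E)$. Therefore $\mu_x^+(E)+\mu_{x'}^-(U\setminus E)\ge0.6$. The infimum of the left side over $E$ is $(\mu_x^+\wedge\mu_{x'}^-)(U)$. Since $U\subseteq B(x,11r)$, we can take $\nu_x$ to be the restriction of $\mu_x^++\mu_x^-$ to $B(x,11r)$.
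\end{proof}
\begin{lemma}\label{lem:amp}
Let $m\ge1$ be an integer and $\phi=2\sqrt{\log(4q)/m}$. Every finite $V\subseteq\X$ has a random partition into parts of diameter at most $24r$ that separates each pair at distance at most $\epsilon/m$ with probability at most $2\phi$.
\end{lemma}
\begin{proof}
Let $w$ be a symmetric probability distribution on ordered pairs of $V$ at distance at most $\epsilon/m$, and let $\pi$ be its marginal. We first find a nonempty $S\subseteq\operatorname{supp}\pi$ of diameter at most $24r$ with
\begin{align}\label{eq:cut}
w(S\times S^c)\le\phi\,\pi(S).
\end{align}
Let $H(x,x')=w(x,x')/\pi(x)$ and $L=(I+H)/2$. The operator $L$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Put $\nu=\sum_{x\in V}\nu_x$ and $g_z(x)=\sqrt{(d\nu_x/d\nu)(z)}$, with densities chosen to vanish when $c(x,z)>11r$. The stationary chain $(X_j)$ driven by $L$ has $c(X_0,X_m)\le\epsilon$. Since $\sqrt{ab}\ge a\wedge b$, Lemma \ref{lem:overlap} gives
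\[
\int\langle g_z,L^mg_z\rangle_\pi\,d\nu(z)\ge\E(\nu_{X_0}\wedge\nu_{X_m})(\X)\ge\frac12,\qquad\int\|g_z\|_\pi^2\,d\nu(z)\le2q .
\]
So some $g_z\ne0$ has $\langle g_z,L^mg_z\rangle_\pi\ge\|g_z\|_\pi^2/(4q)$.

A walk of $m$ steps from the support of $g_z$ stays in $B(z,12r)$. The compression of $L$ to this ball therefore has top eigenvalue at least $(4q)^{-1/m}\ge1-\log(4q)/m$. Its entries are nonnegative, so it has a nonnegative top eigenvector $u$, which we extend by zero. Then
\[
\tfrac12\E_w\big(u(x)-u(x')\big)^2=2\langle u,(I-L)u\rangle_\pi\le\frac{2\log(4q)}m\|u\|_\pi^2 .
\]
Also $\frac12\E_w(u(x)+u(x'))^2\le2\|u\|_\pi^2$. With $S_\tau=\{u^2>\tau\}$, Cauchy--Schwarz yields
\[
\int_0^\infty w(S_\tau\times S_\tau^c)\,d\tau=\tfrac12\E_w\big|u(x)^2-u(x')^2\big|\le\phi\|u\|^2_\pi=\phi\int_0^\infty\pi(S_\tau)\,d\tau .
\]
Hence some nonempty $S_\tau\subseteq B(z,12r)$ satisfies \eqref{eq:cut}.

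Make $S$ a part, delete it together with all weights that touch it, and repeat. This is possible because \eqref{eq:cut} is homogeneous in $w$. When no weight remains, make the remaining points singletons. Deletions only decrease $\pi$, so the separated ordered pairs have total weight at most $2\phi$. Thus every $w$ admits a partition that cuts weight at most $2\phi$, and the finite minimax theorem gives the claim.
\end{proof}
We can now prove the Theorem. Enumerate a countable dense set $V_\infty\subseteq\X$. Apply Lemma \ref{lem:amp} to its initial segments, completing each partition with singletons. The partitions of $V_\infty$ into parts of diameter at most $24r$ form a compact subset of $\{0,1\}^{V_\infty\times V_\infty}$, in which separation of a given pair is a clopen event. A weak limit point is therefore a random partition of $V_\infty$ with the same guarantee.

Let $t=\epsilon/(3m)$, and let $p(x)$ be the first point of $V_\infty$ within $t$ of $x$. Let $K(x)$ be the law of the first point of the part containing $p(x)$. It is supported on $B(x,25r)$, so $R_0(Kh;P)\le R_{25r}(h;P)$. If $c(x,x')\le t$ then $c(p(x),p(x'))\le\epsilon/m$. Hence, for all $x,x'$,
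\[
\tfrac12|Kh(x)-Kh(x')|\le\TV(K(x),K(x'))\le2\phi+c(x,x')/t .
\]
Take $m=\lceil64\log(4q)/\alpha^2\rceil$, so that $2\phi\le\alpha/2$. By \eqref{eq:coarse}, $\bar\Lambda_{\alpha t/2}(Kh)\le\alpha$, and $\alpha t/2\ge\alpha^3\epsilon/(C\log(2q))$.\qed

\subsection{Proof of Lemma \ref{lem:cube}}
The objective in \eqref{eq:sigma} is a norm on matrices, and the feasible set is closed and consists of invertible matrices. The minimum is thus attained, and we change coordinates so that $A=I$. Then $|x|\le\|x\|$, which gives $\sigma\ge\E|G|\ge\sqrt d/C$. John's theorem gives $\sigma\le d$.

\emph{Step 1: optimality.} Let $J$ be the gradient of the norm. It exists almost everywhere, with $\|J(x)\|_*=1$ and $\langle J(x),x\rangle=\|x\|$. Put $M=\sigma^{-1}\E[J(G)G^\top]$, so that $\tr M=1$. The derivative of $A\mapsto\E\|AG\|$ at $I$ in direction $H$ is $\sigma\langle H,M\rangle$. By rotation invariance it vanishes for antisymmetric $H$, so $M$ is symmetric. The contact set $\mathcal C=\{u\in\B:|u|=1\}$ is compact, and it is nonempty since otherwise $A$ could be shrunk. We claim that
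\begin{align}\label{eq:john}
M=\sum_{j=1}^{K_0}w_ju_ju_j^\top,\qquad u_j\in\mathcal C,\quad w_j>0,\quad\sum_jw_j=1 .
\end{align}
If not, separate $M$ from the convex hull of $\{uu^\top:u\in\mathcal C\}$. All these matrices have trace one, so after subtracting a multiple of $I$ we obtain a symmetric $H$ with $\langle H,M\rangle<0<\min_{u\in\mathcal C}u^\top Hu$. Uniformly on $\B$,
\[
|(I+sH)^{-1}x|^2=|x|^2-2s\,x^\top Hx+O(s^2).
\]
Near $\mathcal C$ the form $x^\top Hx$ is bounded below by a positive number, and on the rest of $\B$ the length $|x|$ is bounded away from $1$. So for small $s>0$ the matrix $I+sH$ is feasible and has a smaller objective, a contradiction.

\emph{Step 2: a projection of small width.} By (F1) in the dual norm, $W(M\B)=\E\|MG\|_*\le C\log(d)/\sigma$. Let $\theta_1\ge\dots\ge\theta_d\ge0$ be the eigenvalues of $M$. They sum to one, so some $m$ has $m\theta_m\ge1/(1+\log d)$. Let $\Pi$ be the orthogonal projection onto the top $m$ eigenvectors. By (F3),
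\[
W(\Pi\B)\le W(M\B)/\theta_m\le Cm\log^2(d)/\sigma .
\]
On the other hand $\sum_jw_j|\Pi u_j|^2\ge m\theta_m$, so $W(\Pi\B)\ge\sqrt{2/\pi}\max_j|\Pi u_j|\ge1/(C\sqrt{\log d})$. Hence $m\ge\sigma/(C\log^{5/2}d)$, which tends to infinity with $d$, uniformly over norms.

\emph{Step 3: well-conditioned contact points.} List each $\Pi u_j$ exactly $\lceil K_0w_j\rceil$ times. The list has length $K\le2K_0$. By \eqref{eq:john}, the sum $Z$ of its outer products is at least $(K\theta_m/2)I$ on the range of $\Pi$. Apply (F2) to the list multiplied by $Z^{-1/2}$. After relabelling, we get $n=\lfloor m/4\rfloor$ contact points with
\[
\Big|\sum_{i=1}^na_i\Pi u_i\Big|^2\ge\frac{m\theta_m}8|a|^2\ge\frac{|a|^2}{C\log d}.
\]
The set $\mathcal A=\{a\in\R^n:\|\sum a_iu_i\|\le\rho\}$ therefore lies in the image of $\rho\Pi\B$ under a linear map of norm at most $C\sqrt{\log d}$. By (F3), $W(\mathcal A)\le C\kappa_\eta n$.

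\emph{Step 4: discarding coordinates.} Small width does not exclude individual vectors with many large entries, so we pass to a random subset of coordinates. Let $\tau=\eta/20$. If $\kappa_\eta$ is small enough, (F3) covers $\mathcal A$ by at most $e^{\tau n/4}$ balls of radius $\sqrt{\tau n}/4$. For a centre $b$, put $L_b=\{i:|b_i|\ge1/4\}$. Let $\mathcal I\subseteq[n]$ be uniformly random. By Hoeffding's inequality, $|\mathcal I|<n/4$ has probability at most $e^{-n/8}$. For each $b$ with $|L_b|>4\tau n$, the event $|L_b\setminus\mathcal I|\le\tau n$ has probability at most $e^{-\tau n/2}$. For $d\ge d_\eta$ we can thus fix $\mathcal I$ avoiding all these events.

Let $a\in\mathcal A$ be supported on $\mathcal I$, and let $b$ be the centre of a ball containing it. At most $\tau n$ coordinates have $|a_i-b_i|\ge1/4$. So $|L_b\setminus\mathcal I|\le\tau n$, which forces $|L_b|\le4\tau n$. Hence at most $5\tau n\le\eta|\mathcal I|$ coordinates have $|a_i|\ge1/2$. Take the $v_i$ to be $(u_i)_{i\in\mathcal I}$. Clearly $N=|\mathcal I|<d$, and the choice $a=(1,\dots,1)$ shows that $N>\rho$.\qed

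\subsection{Proof of Theorem \ref{thm:norm} and Table \ref{tab}}
(a) The noise has expected norm $r$, which gives the risk bound. Pinsker's inequality gives $\TV(\mathcal N(a,I),\mathcal N(0,I))\le|a|/2$. Hence
\[
|Kh(x)-Kh(x')|\le\frac\sigma r|A^{-1}(x-x')|\le\frac\sigma r\|x-x'\| .
\]

(b) For bounded $d$ the claim follows from $\sigma\le d$, so assume $d\ge d_{1/8}$. Apply Theorem \ref{thm:metric} with $\alpha=1/2$. Its proof gives a kernel supported within $25r$ such that $\TV(K(x),K(x'))\le1/2$ whenever $\|x-x'\|\le\epsilon':=\epsilon/(C\log(2q))$. Take $\rho$ and $v_i$ from Lemma \ref{lem:cube} with $\eta=1/8$. For uniform $a\in\{0,1\}^N$, put $x_a=\epsilon'\sum a_iv_i$ and draw $z\sim K(x_a)$. Let $\hat a(z)$ be the first vertex with $\|z-x_{\hat a}\|\le25r$.

Flipping $a_i$ changes the law of $z$ by at most $1/2$ in total variation. So $\Pr(\hat a_i\ne a_i)\ge1/4$ for each $i$. If $50r\le\epsilon'\rho$, then Lemma \ref{lem:cube} shows that $\hat a$ and $a$ always differ in at most $N/8$ places, a contradiction. Hence $50r>\epsilon'\rho$.\qed

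For the table, first consider the spectral norm and $\ell_p$ with $p\ge2$. The choices $A=\sqrt k\,I$ and $A=d^{1/2-1/p}I$ give $\sigma\le C\sqrt{d\log d}$, and $\sigma\ge\sqrt d/C$ always. In the other cases $\B\subseteq\B_2$, and $A=I$ gives the stated upper bound. For the lower bound we may take $A$ positive definite. Since $\B$ contains the standard basis, $\tr A^{-2}\le d$, and so $\tr A\ge d$. By Cauchy--Schwarz and the equivalence of Gaussian moments, $d\le\E\langle AG,G\rangle\le C\sigma\,\E\|G\|_*$. Finally, $\E\|G\|_*$ is $O(\sqrt k)$, $O(\sqrt{(d/m)\log d})$ and $O(d^{1-1/p}\sqrt{\log d})$ for the nuclear, block and $\ell_p$ norms respectively.

\subsection{Proof of Theorem \ref{thm:white}(a) and (c)}
(a) Let $[\cdot]$ denote rounding to a dyadic grid of mesh $2^{-\poly(d)}$ that moves points by at most $r/2$. Put $h'(x)=\E h([x+\frac r{2\sigma}AG])$. The expected displacement is at most $r$, which gives the risk bound. Theorem \ref{thm:norm}(a), applied to $h([\cdot])$ at radius $r/2$, gives $\Theta(h')\le\sigma/r$.

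The singular values of $A$ lie between $2^{-\poly(d)}$ and $2^{\poly(d)}$. So the grid point can be sampled within total variation $1/(10k)$ using $\poly(d,b,k)$ bits and operations. Average $O(k^2db)$ approximate evaluations of $h$. By Hoeffding's inequality and a union bound, one choice of coins is accurate on all $b$-bit inputs, so $h'$ is efficient.

(c) Take $\lambda$ and $g_\pm$ from \eqref{eq:dual}, and put $\lambda'=\lambda+1/(2dr)\le2/r$. Let $\Gamma$ be a dyadic grid of mesh $2^{-\poly(d)}$ that comes within $\tau=r/(8d)$ of every point. Define
\[
g(x)=\max\Big(0,\ \sup_{x'\in\Gamma}\big(\ell_h(x',+)-\lambda'\|x-x'\|\big)\Big),\qquad h'=1-2g .
\]
Then $\Theta(h')\le\lambda'$ and $g\le g_+$. For a grid point $x'$ within $\tau$ of $x$,
\[
1-g(x)\le\ell_h(x',-)+\lambda'\tau\le g_-(x)+2\lambda'\tau\le g_-(x)+1/(2d).
\]
The risk bound now follows from \eqref{eq:dual}. Only grid points within $2dr$ of $x$ matter, and they have $\poly(d,b)$ bits. Approximating $g(x)$ thus amounts to maximizing the output of a polynomial-size circuit. If $\NP\subseteq\Ppoly$, binary search does this with polynomial-size circuits.\qed

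\subsection{Proof of Theorem \ref{thm:white}(b)}
We need three lemmas. Fix a polynomial-time relation between $n$-bit instances and $n$-bit witnesses. An \emph{$s$-hard pair} consists of a distribution $\mathcal D_1$ on instances together with valid witnesses, and a distribution $\mathcal D_0$ on instances that have no witness. We require that no circuit of size $s$, seeing only the instance, distinguishes them with advantage more than $1/s$. The first lemma is a standard minimax argument \citep{lipton}.
\begin{lemma}\label{lem:hard}
If $\NP\not\subseteq\Ppoly$, then for infinitely many $d$ there is a $d^{\omega(1)}$-hard pair of length $n=d^{o(1)}$, with $n\to\infty$. If one-way functions exist, this holds for all large $d$, and both distributions can be sampled efficiently up to error $d^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Use satisfiability, at a length $n$ where both answers occur. Suppose there is no $s$-hard pair. By the minimax theorem there is a distribution on circuits of size $s+1$ whose acceptance probability on every satisfiable instance exceeds that on every unsatisfiable instance by $1/s$. Sampling $O(ns^2)$ circuits and thresholding their average decides all instances with size $\poly(n,s)$. So for each $j$ there are arbitrarily large $n$ with an $n^{j^2}$-hard pair. Choose such lengths $n_j$ increasing, and put $d=n_j^j$.

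One-way functions give a pseudorandom generator from $\lfloor n/2\rfloor$ to $n$ bits \citep{hill}. Let $\mathcal D_1$ be an output with its padded seed. Let $\mathcal D_0$ be uniform on non-outputs, which is within $2^{-n/2}$ of uniform. Take $n=\lceil d^{1/j}\rceil$, where $j\to\infty$ sufficiently slowly.
\end{proof}
The next lemma writes a witness as a small set that can be recovered from a much larger superset. It combines the use of dispersers by \citet{umans} with the prefix search of \citet{cormode}.
\begin{lemma}\label{lem:hash}
Let $m$ be a power of two and $k=n(n+3)$. There are sets $S(w)\subseteq[m]$ of size at most $k$, for $w\in\{0,1\}^n$, with the following property. Circuits of size $\poly(n,m)$ compute $S$ and, given $U\subseteq[m]$ with $|U|\le m/2$, list all $w$ with $S(w)\subseteq U$.
\end{lemma}
\begin{proof}
Give each nonempty string $v$ of length at most $n$ a list $H(v)$ of $n+3$ elements of $[m]$. Choose all entries uniformly and $m(n+3)$-wise independently, using a random polynomial over a binary field, so that $H$ has a circuit of size $\poly(n,m)$. The probability that some $U$ with $|U|\le m/2$ contains $H(v)$ for $m$ distinct strings $v$ is at most
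\[
2^m\cdot2^{(n+1)m}\cdot2^{-(n+3)m}<1 .
\]
Fix $H$ for which this does not occur. Let $S(w)$ be the union of $H(v)$ over the prefixes $v$ of $w$. Given $U$, grow prefixes one bit at a time, keeping those with $H(v)\subseteq U$. Fewer than $m$ survive at each level.
\end{proof}
\begin{lemma}\label{lem:task}
There is an absolute constant $\eta>0$ such that the following holds. Let $d,n$ be as in Lemma \ref{lem:hard}, with $d$ large and $d^{1/3}\le N\le d$. There are random strings $a_y,\tilde a_y\in\{0,1\}^N$, for $y=\pm1$, such that:
\begin{enumerate}
\item[(i)] one circuit of size $\poly(d)$ outputs $y$ on every string within Hamming distance $\eta N$ of the support of $a_y$;
\item[(ii)] circuits of size $\poly(d)$ distinguish $a_y$ from $\tilde a_y$ with advantage at most $d^{-\omega(1)}$;
\item[(iii)] $\tilde a_+$ and $\tilde a_-$ can be coupled to differ in at most $D:=2C_0nk$ bits.
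\end{enumerate}
\end{lemma}
\begin{proof}
A string consists of a \emph{header} of $m+2$ instances $(\varphi_+,\varphi_-,\psi_1,\dots,\psi_m)$, and $m$ \emph{slots} of $n$ bits each. Encode the header as one codeword of (F4), encode each slot separately, and pad with zeros. Here $m$ is the largest power of two with $C_0(2m+2)n\le N$. Then $N\le6C_0mn$, and $k\le m/4$ for large $d$.

To sample $a_y$, draw $(\varphi_y,w_y)\sim\mathcal D_1$ and $\varphi_{-y}\sim\mathcal D_0$. For $i\in S(w_y)$, draw $\psi_i\sim\mathcal D_0$ and fill slot $i$ with zeros. For every other $i$, draw $\psi_i$ from $\mathcal D_1$ and put its witness in slot $i$. All draws use fresh randomness. Define $\tilde a_y$ in the same way, but replace each draw from $\mathcal D_0$ by an instance from $\mathcal D_1$ whose witness is discarded.

(i) Let $\eta=\eta_0/(24C_0)$, so that $\eta N\le\eta_0mn/4$. After this many errors, the header and all but $m/4$ slots decode correctly. Let $U$ be the set of slots that do not decode to a witness of their instance. Then $|U|\le k+m/4\le m/2$. Moreover $U\supseteq S(w_y)$, because those instances have no witnesses. Lemma \ref{lem:hash} therefore produces a list containing $w_y$. Output the sign whose instance $\varphi_\pm$ has a witness on the list. This sign is $y$, since $\varphi_{-y}$ has no witness. On inputs where a step fails, output $+1$.

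(ii) Condition on $(\varphi_y,w_y)$ and on the draws for $i\notin S(w_y)$. The two strings are then the same polynomial-size function of at most $k+1$ independent instances, drawn from $\mathcal D_0$ in one case and from $\mathcal D_1$ in the other. Replacing them one at a time bounds the advantage by $(k+1)d^{-\omega(1)}$.

(iii) Draw all $m+2$ instances with their witnesses from $\mathcal D_1$, and use them for both $\tilde a_+$ and $\tilde a_-$. The headers agree, and the slots agree outside $S(w_+)\cup S(w_-)$.
\end{proof}
We can now prove the Theorem. Apply Lemma \ref{lem:cube} with the $\eta$ of Lemma \ref{lem:task}. Then $N\ge\rho\ge d^{1/2-o(1)}$, so Lemma \ref{lem:task} applies.

\emph{The task.} Replace each $v_i$ by a rational vector of $\B$ with $\poly(d)$ bits, at distance at most $1/N$. The implication in Lemma \ref{lem:cube} persists for $a\in[-1,1]^N$, with $\rho-1$ in place of $\rho$. Write $\iota(a)=\sum a_iv_i$. Since $N<d$, a nonzero linear functional $\xi$ with $\poly(d)$ bits vanishes on all $v_i$. Choose $v_0\in\B$ with $\poly(d)$ bits and $\xi(v_0)\ge\|\xi\|_*/2$. Rescale $\xi$ so that $\xi(v_0)=1$ and $\|\xi\|_*\le2$. Put $\Delta=nD=d^{o(1)}$. For a uniform label $y$, let
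\[
P\sim(\iota(a_y)+y\Delta v_0,\,y),\quad Q\sim(\iota(a_y)-y\Delta v_0,\,y),\quad\tilde P\sim(\iota(\tilde a_y)+y\Delta v_0,\,y).
\]
Clearly $d_\F(Q,P)\le2\Delta$, and the sampling claim follows from Lemma \ref{lem:hard}. Let $h^0$ be $\xi/\Delta$ clipped to $[-1,1]$. It has zero risk on $P$, and $\Theta(h^0)\le1/\Delta$.

\emph{The robust model.} Given $x$, the model $h^*$ rounds it to a point $\bar x$ of a fixed grid with $\|x-\bar x\|\le1$. Using (F5), it finds $a'\in[0,1]^N$ minimizing $\|\bar x-\iota(a')\|$ within $1$. It then rounds $a'$ to bits and applies the circuit of Lemma \ref{lem:task}(i). This is efficient. Suppose $\|x-\iota(a_y)\|\le\rho/4+\Delta$. Then, for large $d$,
\[
\|\iota(a'-a_y)\|\le\rho/2+2\Delta+3\le\rho-1 .
\]
So rounding makes at most $\eta N$ errors, and $h^*(x)=y$. By \eqref{eq:markov}, $R_r(h^*;P)\le4r/\rho$.

\emph{Efficient models.} Let $h$ be efficient and real-valued, and let $t\in\{0,\pm\Delta\}$. Write $m_y(t)=\E h(\iota(a_y)+tv_0)$, and define $\tilde m_y(t)$ from $\tilde a_y$ in the same way. Let $\operatorname{osc}$ be the oscillation of $a\mapsto h(\iota(a)+tv_0)$ on $\{0,1\}^N$. For a constant $j$, approximate this function within $d^{-j}$ by a polynomial-size circuit, apply Lemma \ref{lem:task}(ii) to each threshold of its output, and integrate over thresholds. As $j$ is arbitrary, this gives the first inequality below. Lemma \ref{lem:task}(iii) gives the second.
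\begin{align}\label{eq:key}
|m_y(t)-\tilde m_y(t)|\le d^{-\omega(1)}(1+\operatorname{osc}),\qquad|\tilde m_+(t)-\tilde m_-(t)|\le D\Lip(h).
\end{align}
Now let $h$ be a model, so that $\operatorname{osc}\le2$. The two classes of $\tilde P$ can be coupled at distance at most $D+2\Delta\le4\Delta$. Moving each coupled pair to its midpoint costs at most $2\Delta$ and makes the label independent of the input. Hence $R_0(h;\tilde P)+\bar\Lambda_{2\Delta}(h)\ge1/2$. By \eqref{eq:key}, the risks on $P$ and $\tilde P$ differ by $d^{-\omega(1)}$, which proves \eqref{eq:vac}. Finally, \eqref{eq:flip} follows from \eqref{eq:key} and
\[
R_0(h;P)+R_0(h;Q)=1-\tfrac14\sum_{t=\pm\Delta}\big(m_+(t)-m_-(t)\big).
\]
This completes the proof.\qed

\subsection{Proof of Corollary \ref{cor}}
The objective of $h^0$ is at most $\lambda/\Delta$, so $\Theta(h)=O(1/\Delta)$. Since $D=o(\Delta)$, inequality \eqref{eq:flip} gives $R_0(h;P)+R_0(h;Q)\ge1-o(1)$. Both $P$ and $Q$ lie within $2\Delta$ of $P$, so $R_{2\Delta}(h;P)\ge\frac12-o(1)$. The claim on $h^*$ follows from $\sigma\ge\sqrt d/C$.\qed

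\subsection{Proof of Theorem \ref{thm:gan}}
(a) Take $h'$ from the proof of Theorem \ref{thm:white}(a). Then $\int h'dP-\int h'd\mu=\int h\,dP'-\int h\,d\mu'$, where $P'$ and $\mu'$ are the noisy, rounded versions of $P$ and $\mu$. Each is within Wasserstein distance $r$ of the original.

(b) Let $P$ and $\mu$ be the laws of $\iota(a_+)$ and $\iota(a_-)$, and let $r=\rho/16$. The model $h^*$ equals $1$ within $\rho/4$ of the support of $P$, and equals $-1$ within $\rho/4$ of the support of $\mu$. By Markov's inequality, $\int h^*dP'\ge1/2$ and $\int h^*d\mu'\le-1/2$, so $h^*$ separates $P$ from $\mu$ at radius $r$.

Since $f(1)=0$, we have $f^\star(u)\ge u$, and thus $V_f(h)\le m_+(0)-m_-(0)$. Applying \eqref{eq:key} with $\operatorname{osc}\le N\Lip(h)$ gives $V_f(h)\le(D+1)\Lip(h)+d^{-\omega(1)}$.\qed

\end{document}
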